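# Minimax Rates for Online Clustering under Unknown but Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider clustering a data stream whose points are seen only through penalty values corrupted by arbitrary bounded disturbances. The data are bounded, but no separation, smoothness or good initialization is assumed. With $N$ measurements in total and at most $M$ per point, we prove that the minimax excess risk of $k$-means has the exact order**
$$\frac1{\sqrt N}+\frac1{M\log N+\log^2N\,\log^2(1+M)}.$$
**Thus a method with a fixed number of measurements per point, such as SPSA clustering, cannot guarantee better than $1/\log^2N$. A bounded average number of measurements already gives the noise-free rate $1/\sqrt N$. The upper bound also covers Mahalanobis penalties with unknown covariance matrices. For a fixed number of clusters, growing dimension $d$ and unrestricted $M$, the minimax rate is $\min\{1,\sqrt{d/N}+d^2/N\}$ up to logarithmic factors.**

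***Index Terms*— Clustering, randomized algorithm, SPSA, unknown but bounded disturbances, minimax rate.**

## I. Introduction

Clustering is usually posed as the minimization of a mean risk functional. When the losses are measured rather than computed, their errors may be biased, dependent or hostile. It is then natural to ask how close one can get to the global minimum, and how the measurements should be spent.

Optimization from noisy function values goes back to Kiefer and Wolfowitz [1]. Spall's simultaneous perturbation stochastic approximation (SPSA) [2] needs only two values per step in any dimension. Granichin [3] and Polyak and Tsybakov [4] showed that random probing also removes the need for zero-mean noise.

Granichin and Izmakova [5] applied this idea to $k$-means. Boiarov, Granichin and Hou [6] extended it to the Mahalanobis penalties of a Gaussian mixture model. Their convergence theorem assumes that the penalties separate the clusters by more than twice the disturbance bound. It also assumes that the losses along the trajectory eventually become small, and it gives no rate. What is possible for overlapping clusters and an unknown starting point was left open.

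With exact data, the minimax excess risk of $k$-means has order $N^{-1/2}$ [7], [8], and the upper bound does not depend on the dimension [9]. Loustau [10] treated additive errors with a known density, under smoothness and regularity conditions on the data. Cesa-Bianchi, Shalev-Shwartz and Shamir [11] learned with analytic convex losses from a random number of zero-mean noisy copies of each point, and showed that one copy is insufficient in their model. Giles and Goda [12] used multilevel Monte Carlo to evaluate an expected maximum of conditional expectations. Their cost is $O(\varepsilon^{-2})$ under a margin assumption and $O(\varepsilon^{-2}\log^2\varepsilon)$ without it. Recent work on noisy distance oracles [13] seeks approximation factors for finite sets with the help of an exact oracle.

We determine the minimax rate for the measurement model of [5], [6], for every total budget and every limit per point. Three facts drive the upper bounds. First, with $M$ disturbed measurements, $e^{\mathrm i\omega\cdot x}$ has an unbiased estimate of size $\exp(C|\omega|/\log(1+M))$. Second, arbitrary bounded disturbances can be converted exactly into Gaussian noise. Third, near-optimal clusterings automatically satisfy a margin condition.

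We combine these facts with established tools: deconvolution of the risk [10], antithetic multilevel estimation [12], Poisson rejection sampling [14], and medians of means, as used for $k$-means in [15]. The lower bounds use moment matching [16], the classical convolution of boxes [17, Sec. 1.3], and the passage from Fisher information to mutual information by a logarithmic Sobolev inequality [18].

Section II states the problem. Section III contains the three key lemmas and the main theorems. Section IV compares the measurement regimes, and Section V concludes. The theorems are proved in the Appendix.

## II. Problem Statement

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, let $|\cdot|$ be the Euclidean norm, and fix $k\ge2$. The letters $C,c$ denote positive constants that may change from line to line.

### A. Clustering functional

The penalty function is
$$q(\theta,A,x)=(x-\theta)^{\mathrm T}A(x-\theta),\qquad 0\preceq A\preceq I.$$
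A clustering is a parameter $a=(\theta_i,A_i,b_i)_{i\le k}$. The centers $\theta_i$ range over $\mathbb B$, and the matrices and offsets $(A_i,b_i)_{i\le k}$ range over a given compact set $\mathcal S$. For $x\sim\mathrm P$, put
$$f_a(x)=\min_{i\le k}\{q(\theta_i,A_i,x)+b_i\},\qquad F(a)=Ef_a(x).$$
Let $F^\star=\min_aF(a)$. The *excess risk* is $\mathcal E(a)=F(a)-F^\star$.

The choice $A_i=I$, $b_i=0$ gives *$k$-means*. The choice $A_i=\lambda\Gamma_i^{-1}$, $b_i=\lambda(\log\det\Gamma_i-2\log p_i)$, with $\Gamma_i\succeq\lambda I$, gives the classification likelihood of a Gaussian mixture with unknown covariances and weights. Our target is the minimum of $F$. For overlapping components, its minimizer need not equal the mixture parameter [19].

### B. Measurements

**As1.** The points $x^1,x^2,\dots$ are independent with an unknown law $\mathrm P$ on $\mathbb B$.

The algorithm never sees a point directly. At measurement $t$ it chooses a *probe* $\theta^t\in\mathbb B$, $0\preceq A^t\preceq I$, and receives
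$$y^t=q(\theta^t,A^t,x)+v^t,$$
where $x$ is the current point. It may move to the next point at any time, but it cannot return.

**As2.** $|v^t|\le c_v$ for a known $c_v>0$. The value $v^t$ may depend on all the data and on everything that happened earlier. It is fixed before the algorithm draws fresh, independent random numbers for measurement $t$.

For integers $N\ge3$ and $M\ge1$, define
$$\mathcal R(N,M)=\inf\,\sup\,E\,\mathcal E(\hat a).$$
The infimum is over randomized algorithms that make at most $N$ measurements, at most $M$ of them on any one point, and output $\hat a$. The supremum is over all laws and disturbances satisfying As1–2.

## III. Randomized Clustering

For a random vector $\xi$ independent of $x$, write $F_\xi(a)=Ef_a(x+\xi)$. Define the second difference
$$D_a(x,z)=f_a(x)+|z|^2-\tfrac12\big[f_a(x+z)+f_a(x-z)\big].$$
For $k$-means it vanishes unless $x$ is within $|z|$ of a cell boundary. Part (b) below therefore plays the role of a margin condition.

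**Lemma 1.** Let $E\xi=0$ and $E|\xi|^2=s^2$. For every $\mathrm P$ and $a$:

(a) $\frac12\mathcal E(a)-s^2\le F_\xi(a)-F^\star\le\mathcal E(a)+s^2$.

(b) $D_a\ge0$, and $ED_a(x+\xi,z)\le\mathcal E(a)+s^2+|z|^2$ for every $z$.

(c) Suppose $|\hat F(a)-F_\xi(a)-b|\le\frac14\mathcal E(a)+Z$ for all $a$, where $b,Z$ do not depend on $a$. Then every minimizer $\hat a$ of $\hat F$ satisfies $\mathcal E(\hat a)\le8(s^2+Z)$.

*Proof:* Replacing $x$ by $x+z$ is the same as moving all centers by $-z$. Projecting a center onto $\mathbb B$ in the seminorm of $A_i$ does not increase its penalty at any point of $\mathbb B$. Hence
$$e(z):=Ef_a(x+z)-F^\star\ge0\quad\text{for all }z\in\mathbb R^d.$$
The function $f_a(x)-|x|^2$ is a minimum of concave functions. So $D_a\ge0$, and $e(z)-|z|^2$ is concave. Jensen's inequality gives the upper bound in (a). The lower bound follows from
$$e(z)+|z|^2\ge\tfrac12\big(e(0)+e(2z)\big)\ge\tfrac12e(0).$$
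Since $e\ge0$, we have $ED_a(x+\xi,z)\le Ee(\xi)+|z|^2$, which gives (b). For (c), compare $\hat a$ with a minimizer of $F$ and use (a):
$$\tfrac12\mathcal E(\hat a)-s^2\le s^2+\tfrac14\mathcal E(\hat a)+2Z.\qquad\blacksquare$$

The next lemma is used when $M$ is small.

**Lemma 2.** Let $c_0=1+c_v$. For every $\omega\in\mathbb R^d$, at most $M$ measurements of the current point $x$ yield a random variable $\Phi$ such that, conditionally on the data and the past,
$$E\Phi=e^{\mathrm i\omega\cdot x},\qquad|\Phi|\le\exp\Big(\frac{4c_0|\omega|}{\log(1+M)}\Big).$$

*Proof:* We may assume $\Omega:=|\omega|>0$. Put $u=\omega/\Omega$, $s=\Omega/M$ and $\kappa=c_0/\log(1+M)$. For $\operatorname{Re}w>0$, define
$$\Psi(w)=\exp\big(-c_0w+\kappa w\log(1+\Omega/w)\big).$$
Then $\Psi(s)=1$, and $|w\log(1+\Omega/w)|\le\Omega$. On the imaginary axis,
$$|\Psi(\mathrm iy)|=e^{\kappa|y|\arctan(\Omega/|y|)}\le e^{2\kappa\min(|y|,\Omega)}.\tag{1}$$

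The function $\cos(v\sqrt{s^2-w^2})$ is entire in $w$, and
$$2\big(\operatorname{Im}\sqrt{s^2-w^2}\big)^2=|s^2-w^2|-\operatorname{Re}(s^2-w^2)\le2(\operatorname{Re}w)^2.$$
For real $|v|\le c_0$, its product with $\Psi$ is therefore bounded and analytic in the right half-plane. Let $Y$ be Cauchy with scale $s$, let $T=\sqrt{s^2+Y^2}$, and let $\Delta=\pm1$ be an independent fair sign. The Poisson formula at $w=s$ gives
$$E\big[\Psi(\mathrm iY)e^{\mathrm i\Delta Tv}\big]=1\quad\text{for all }|v|\le c_0.\tag{2}$$

Start with $r_0=\Omega$. At step $j$, draw a fresh triple $(Y_j,T_j,\Delta_j)$ and set
$$\delta_j=\min(T_j,r_{j-1}),\qquad r_j=r_{j-1}-\delta_j.$$
Measure with $A=I$ and $\theta_j=-\Delta_j\delta_ju/(2T_j)$, obtaining $y_j$. Stop at the first $\tau$ with $r_\tau=0$. Since $T_j\ge s$, we have $\tau\le M$. Define
$$\Phi=\prod_{j\le\tau}\Psi(\mathrm iY_j)e^{\mathrm i\Delta_jT_j(y_j-|\theta_j|^2)}
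=e^{\mathrm i\omega\cdot x}\prod_{j\le\tau}\Psi(\mathrm iY_j)e^{\mathrm i\Delta_jT_j(|x|^2+v_j)}.$$
By (2) and As2, the last product is a mean-one martingale stopped at a bounded time. Also $\sum_{j<\tau}|Y_j|\le\Omega$, so (1) gives $|\Phi|\le e^{4\kappa\Omega}$. ■

When $M$ is large, we can eliminate the influence of the disturbances altogether.

**Lemma 3.** Let $H\succ0$, $B=2+c_v/2$ and $m=\lceil B^2\operatorname{tr}H\rceil$. A random number $\tau$ of measurements of $x$ yields a vector whose law, conditionally on the data and the past, is exactly $\mathcal N(x,H^{-1})$. Under the same conditioning, $Ee^{c\tau}\le e^m$ for an absolute constant $c$.

*Proof:* Given a unit vector $u$, draw a fair sign $\Delta$ and measure with $A=I$, $\theta=-\Delta u$. The answer is
$$y=1+|x|^2+2\Delta\,u\cdot x+v,\qquad|y|\le2B.$$
Generate a $\pm1$ *bit* with mean $\Delta y/(2B)$. Averaging over $\Delta$ shows that its mean is $u\cdot x/B$, whatever $v$ is. This determines its law.

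Put $S=B^2H/m$, so that $\operatorname{tr}S\le1$. For $Z_0\sim\mathcal N(0,S)$ we have $Ee^{|Z_0|^2/4}\le\sqrt2$, and hence $Ee^{|Z_0|}\le e\sqrt2<4$.

Draw $Z$ from the law proportional to $e^{|z|}\mathcal N(0,S)(dz)$. Generate a Poisson number, with mean $2|Z|$, of bits in the direction $Z/|Z|$. Accept $Z$ if all of them equal $+1$, and otherwise repeat. Given $Z$, the acceptance probability is $\exp(-|Z|+Z\cdot x/B)$. The accepted vector therefore has law $\mathcal N(Sx/B,S)$, and
$$BS^{-1}Z\sim\mathcal N(x,mH^{-1}).$$
The average of $m$ such runs has the required law.

Each trial succeeds with probability at least $1/4$. The bound on $Ee^{|Z_0|^2/4}$ shows that its number of bits has an exponential moment bounded by an absolute constant. Summing a geometric series, the length $\tau_1$ of one run satisfies $Ee^{c\tau_1}\le e$ for small $c$. The runs are independent given $x$. ■

We call this vector a *reading* of precision $H$ and *cost* $m$. By Markov's inequality, readings of total cost $m$ use more than $C(m+t)$ measurements with probability at most $e^{-t}$.

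**Theorem 1.** Let As1–2 hold, and put
$$\psi(N,M)=\frac1{\sqrt N}+\frac1{M\log N+\log^2N\,\log^2(1+M)}.$$
For every compact $\mathcal S$ we have $\mathcal R(N,M)\le C\psi(N,M)$. For $k$-means we also have $\mathcal R(N,M)\ge c\,\psi(N,M)$. The constants depend only on $k,d,c_v,\mathcal S$.

**Theorem 2.** Let As1–2 hold. For $k$-means and all $d\ge1$, $N\ge3$,
$$c\min\Big\{1,\sqrt{\frac dN}+\frac{d^2}N\Big\}\le\mathcal R(N,N)\le C\Big(k\sqrt{\frac dN}\,\log^2N+\frac{k^2d^2\log^4N}N\Big).$$
Here $C$ depends only on $c_v$, and $c$ only on $k$ and $c_v$.

The proofs are in the Appendix. The upper bounds use only probes with $A=I$. The lower bounds hold even for i.i.d. disturbances with a known law, which may depend on $N$ and $M$. With different constants, the same lower-bound proofs allow probe centers in any fixed bounded set.

## IV. Comparison of Measurement Regimes

For fixed $k,d,c_v$, Theorem 1 gives the following orders.

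| Limit $M$ per point | Minimax excess risk |
|---|---|
| constant | $1/\log^2N$ |
| up to $\log N\,(\log\log N)^2$ | $1/\big(\log N\,\log(1+M)\big)^2$ |
| from there up to $\sqrt N/\log N$ | $1/(M\log N)$ |
| at least $\sqrt N/\log N$ | $1/\sqrt N$ |

- **A fixed number per point is exponentially costly.** The $k$-means algorithm of [6] uses at most $3k$ penalty values per point. Any method of this kind with bounded probes needs $\exp(c/\sqrt\varepsilon)$ points to guarantee a small excess risk $\varepsilon$ for all laws. No choice of gains or perturbations avoids this.
- **An uneven allocation removes this cost.** The method for the last row visits at least $cN$ points, so its average number of measurements per point is bounded. It matches the order attainable from $N$ exact observations.
- **The dimension has a modest asymptotic cost.** Lemma 3 spends about $d^2$ measurements to locate one point to constant accuracy. Yet for $N\ge d^3$, Theorem 2 matches, up to logarithms, the dimension-free rate [9] for $N/d$ exact observations.

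## V. Conclusion

We have found the exact order of the minimax risk for clustering from disturbed penalty values, as a function of both measurement budgets. Separation of the clusters is not needed to approach the global minimum. The rate is decided by how many measurements a single point may receive.

The results concern the number of measurements. Our estimators pass over the data once, but they end with a global search, and we do not claim a running time polynomial in $k$ and $d$. The sharp dependence on $k$ and the logarithms in Theorem 2 remain open.

## VI. Appendix

In Parts A and B, constants may depend on $k,d,c_v,\mathcal S$. Since $\mathcal E$ is bounded, we may assume there that $N$ is large. We use the elementary bounds
$$|f_a(x)-f_{a'}(x)|\le C(1+|x|^2)|a-a'|,\qquad D_a(x,z)\le C(1+|x|+|z|)|z|.\tag{3}$$

### A. A uniform deviation bound

**Lemma 4.** Let $\sigma,\gamma\in(0,1]$ and $\lambda=\log(e/\sigma)$. Suppose the random variables $Y_a$ and $V$ satisfy $Ee^{V/C}\le2$ and
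$$|Y_a|\le\sigma V,\qquad|Y_a-Y_{a'}|\le V|a-a'|,\qquad E|Y_a|\le C(\mathcal E(a)+\sigma^2).$$
Then the average $\bar Y_a$ of $n$ independent copies satisfies
$$E\sup_a\big(|\bar Y_a-EY_a|-\gamma\mathcal E(a)\big)_+\le C\Big(\gamma\sigma^2+\frac{\sigma\lambda^2}{\gamma n}\Big).\tag{4}$$

*Proof:* Let $|t|\le c/(\sigma\lambda)$. Splitting according to whether $V\le C_1\lambda$, with $C_1$ large, gives
$$\log Ee^{t(Y_a-EY_a)}\le\tfrac{t^2}2E\big[Y_a^2e^{|tY_a|}\big]\le Ct^2\big(\sigma\lambda E|Y_a|+\sigma^3\big).$$
Take $t=c\gamma/(\sigma\lambda)$ with $c$ small. Then
$$E\exp\Big(nt\big[|\bar Y_a-EY_a|-\gamma(\mathcal E(a)+\sigma^2)\big]\Big)\le2.$$
The parameter set has a $\sigma^2$-net of log-cardinality at most $C\lambda$. Summing over the net and applying Jensen's inequality proves (4) on the net.

To pass to all $a$, chain through nets of radii $2^{-j}\sigma^2$ and log-cardinalities at most $C(\lambda+j)$. By Bernstein's maximal inequality for subexponential variables, the expected remainder is at most
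$$C\sum_{j\ge0}2^{-j}\sigma^2\Big(\sqrt{\frac{\lambda+j}n}+\frac{\lambda+j}n\Big)\le\frac{C\sigma^2\lambda}{\sqrt n}.$$
The arithmetic–geometric mean inequality bounds this by the right side of (4). Finally, $\mathcal E$ changes by at most $C\sigma^2$ between $a$ and its nearest net point. ■

### B. Upper bound in Theorem 1

Fix an even Schwartz probability density $K$ whose Fourier transform $\hat K$ is supported in $\mathbb B$. One can take the normalized square of a function whose transform is smooth, real, even and supported in $\frac12\mathbb B$. Let $\zeta\sim K$, and let $K_h$ be the density of $h\zeta$.

**(1) The case $M\le\log^2N$.** Put
$$\Omega=\frac{\log N\,\log(1+M)}{16c_0},\qquad h=1/\Omega,\qquad n=\lfloor N/M\rfloor.$$
For each of $n$ points, draw $\omega^j$ uniformly from $\Omega\mathbb B$ and obtain $\Phi^j$ from Lemma 2. Then $|\Phi^j|\le N^{1/4}$. Define
$$\hat p(z)=\frac{\operatorname{vol}(\Omega\mathbb B)}{(2\pi)^dn}\operatorname{Re}\sum_{j\le n}\hat K(h\omega^j)e^{-\mathrm i\omega^j\cdot z}\Phi^j,\qquad\hat F(a)=\int_{2\mathbb B}f_a\,\hat p.$$
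The value $\hat p(z)$ is an average of terms bounded by $C\Omega^dN^{1/4}$. Given the data and the past, their means are $K_h(z-x^j)$. Let $p$ be the density of $x+h\zeta$. Orthogonality of martingale differences and independence of the data give
$$E|\hat p(z)-p(z)|\le C\Omega^dN^{1/4}n^{-1/2}\le Ch^2.$$
If $x+h\zeta\notin2\mathbb B$, then $|h\zeta|\ge1$ and $|f_a(x+h\zeta)|\le Ch^2|\zeta|^2$. Hence $E\sup_a|\hat F(a)-F_{h\zeta}(a)|\le Ch^2$. Lemma 1(c) yields
$$\mathcal R(N,M)\le C\big(\log N\,\log(1+M)\big)^{-2}.\tag{5}$$

**(2) The case $M\ge C_2\log N$, with $C_2$ large.** Let $c_1$ be small, and let $J$ be the largest integer with $2^J\le c_1\min(M,\sqrt N)$. Put $\sigma_l=2^{-l/2}$. Below, $G$ and $G'$ are independent standard Gaussian vectors.

At level $l=0,\dots,J$, take readings $x+\sigma_lG$ of $n_l=\lfloor c_1N\sigma_l^{5/2}\rfloor$ new points. Form
$$Y^0_a=f_a(x+G),\qquad Y^l_a=D_a(x+\sigma_lG,\sigma_lG')\quad(l\ge1),$$
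where the algorithm generates $G'$ itself. For $l\ge1$,
$$EY^l_a=F_{\sigma_lG}(a)-F_{\sigma_{l-1}G}(a)+d\sigma_l^2.$$
With $\sigma=\sigma_J$, the means of all levels therefore sum to $F_{\sigma G}(a)$ plus a constant.

By (3) and Lemma 1(b), Lemma 4 applies at level $l$ with scale $\sigma_l$ and $V=C(1+|G|^2+|G'|^2)$. Choose $\gamma_l=N^{-1/2}\sigma_l^{-7/4}$. Then $\sum_l\gamma_l\le CN^{-1/16}$, and the right sides of (4) sum to at most
$$CN^{-1/2}\sum_l\sigma_l^{1/4}\log^2(e/\sigma_l)\le CN^{-1/2}.\tag{6}$$

One more level reduces the bias by a factor of order $\log N$. Let $T^2=\frac1{20}\log N$ and $h=\sigma/T$. Define a real even function $W$ by
$$\hat W(\omega)=\hat K(h\omega)e^{\sigma^2|\omega|^2/2}.$$
Then $\int W=1$, and the convolution of $W$ with $\mathcal N(0,\sigma^2I)$ is $K_h$. The transform of $\sigma^dW(\sigma\,\cdot)$ is supported in $T\mathbb B$. Each of its derivatives is bounded by a polynomial in $T$ times $e^{T^2/2}=N^{1/40}$. Integration by parts gives
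$$Q:=\int\big(1+|z|^2/\sigma^2\big)|W(z)|\,dz\le N^{1/20}.$$

For $\lfloor c_1N\sigma^2\rfloor$ further points, form
$$Y^*_a=Q^{-1}\int D_a(x+\sigma G,z)W(z)\,dz.$$
Then $Q\,EY^*_a=F_{\sigma G}(a)-F_{h\zeta}(a)$ plus a constant. Since $D_a\ge0$, Lemma 1(b) gives $E|Y^*_a|\le\mathcal E(a)+d\sigma^2$. The other conditions of Lemma 4 follow from (3).

Apply Lemma 4 with $\gamma=N^{-1/10}$, and recall that $\sigma\ge N^{-1/4}$. After multiplication by $Q$, the coefficient of $\mathcal E(a)$ is at most $N^{-1/20}$, and the error is at most
$$C\big(N^{-1/20}\sigma^2+N^{-3/5}\log^2N\big)\le C\big(h^2+N^{-1/2}\big).\tag{7}$$

Let $\hat a$ minimize $\sum_l\bar Y^l_a-Q\bar Y^*_a$. By (6), (7) and Lemma 1(c),
$$E\mathcal E(\hat a)\le C\big(h^2+N^{-1/2}\big)\le C\Big(\frac1{M\log N}+\frac1{\sqrt N}\Big).\tag{8}$$
Each reading costs at most $Cc_1M$, and their total cost is at most $Cc_1N$. For small $c_1$ and large $C_2$, Lemma 3 shows that a budget would be exceeded with probability at most $2/N$. In that event the algorithm stops and outputs any parameter, which preserves (8).

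**(3) Combination.** If $M<C_2\log N$, then $M\log N\le C\log^2N\log^2(1+M)$, so (5) suffices. If $M>\log^2N$, the reverse inequality holds up to a constant, so (8) suffices. In between, use the better of the two estimators. ■

### C. Reduction of the lower bounds to two clusters

Put $r=1/(16k)$. Given a law $\mathrm P$ on $r\mathbb B$, let
$$\mathrm P'=\frac1{k-1}\Big(\mathrm P+\sum_{j=1}^{k-2}\delta_{je_1/k}\Big).$$
For i.i.d. disturbances with a known law, measurements of $\mathrm P'$ can be simulated from those of $\mathrm P$ within the same budgets. The optimal $k$-means risk of $\mathrm P'$ is at most $1/(k-1)$ times the optimal 2-means risk of $\mathrm P$. The latter is at most $r^2$.

Take any $k$ centers, and consider the balls of radius $4r$ around $je_1/k$ for $0\le j\le k-2$. If each ball contains a center, delete one center from each ball with $j\ge1$ and output the remaining two. No deleted center is nearest to a point of $r\mathbb B$. If some ball contains no center, the risk under $\mathrm P'$ is at least $9r^2/(k-1)$, and we output $(0,0)$.

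In both cases, the excess risk for $\mathrm P$ is at most $k-1$ times that for $\mathrm P'$. It therefore suffices to prove the lower bounds for two centers and laws on $r\mathbb B$.

Below we fix a density $\nu_0=\phi^2$ with $\phi\in C_c^\infty(-c_v/2,c_v/2)$. Its Fisher information $\mathcal I=4\int(\phi')^2$ is finite.

### D. Lower bound in Theorem 1

All laws in this part lie on the line $\mathbb Re_1$. Projecting the output centers onto that line cannot increase the risk.

**(1) Two laws with incompatible optimal clusterings.** Let
$$\mathrm P_0=\tfrac{19}{20}\operatorname{Unif}\{-r,0,r\}+\tfrac1{20}\operatorname{Unif}[-r,r].$$
The pair $(-r,r/2)$ has risk at most $(\frac{19}{120}+\frac1{20})r^2$. A pair with midpoint $0$, or with equal centers, has risk at least $\frac{19}{90}r^2$, which is larger. By symmetry, some optimal pair $\theta_1<\theta_2$ has midpoint $t_*\in(0,r)$. Fix $\rho_0>0$ with $[t_*-\rho_0,t_*+\rho_0]\subset(0,r)$.

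For $n\ge7$ with $n\equiv3\pmod4$, define $g$ on $[-1,1]$ by $g(\cos\vartheta)=\sin n\vartheta$, and put $g=0$ elsewhere. The substitution $t=\cos\vartheta$ shows that $g$ is orthogonal to all polynomials of degree at most $n-2$. It also gives
$$\int|t|g(t)\,dt=\int_0^{\pi/2}\sin2\vartheta\,\sin n\vartheta\,d\vartheta=\frac2{n^2-4}.$$
For $0<\rho\le\rho_0$ and $0<\beta\le1$, set
$$\mathrm P_+(dt)=\mathrm P_0(dt)+\frac\beta{40r}\,g\Big(\frac{t-t_*}\rho\Big)dt.$$
This is a probability law. Let $\mathrm P_-$ be its mirror image.

The loss of a pair with nonpositive midpoint is a single quadratic on $(0,r)$. Its risk is therefore the same under $\mathrm P_+$ and $\mathrm P_0$. The loss of $(\theta_1,\theta_2)$ is a quadratic minus $(\theta_2-\theta_1)|t-t_*|$. So its risk is smaller under $\mathrm P_+$ by at least
$$c\beta\rho^2/n^2.\tag{9}$$
Thus a nonpositive midpoint incurs excess risk at least (9) under $\mathrm P_+$, and a nonnegative midpoint does so under $\mathrm P_-$. By the two-point testing bound, the minimax risk is at least a constant times (9) whenever the two measurement records are within total variation $1/2$.

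Take $n=7$, $\rho=\rho_0$ and $\beta=c/\sqrt N$. Then $\chi^2(\mathrm P_\pm\|\mathrm P_0)\le c^2/N$, so even $N$ exact observations are within total variation $1/2$. This proves the lower bound $c/\sqrt N$.

**(2) The disturbance.** Put $L=\lceil\log(8N)\rceil$ and $\lambda=\log(1+M)$. Let $\nu$ be the convolution of $\nu_0$ with the uniform densities on $[-\alpha_j,\alpha_j]$, where
$$\alpha_j=\frac{c_v}{2\lambda(j+L/M)},\qquad j=1,\dots,L.$$
Since $\sum_j(j+L/M)^{-1}\le\lambda$, the density $\nu$ is supported in $[-c_v,c_v]$. Let the disturbances be i.i.d. with this density.

Convolution does not increase Fisher information. Hence, for complex $h$, the Cauchy–Schwarz inequality gives
$$\|\nu-h\nu'\|_1\le(1+\mathcal I|h|^2)^{1/2}.$$
For higher derivatives, put two derivatives on $\nu_0$ and one on each of the first $j$ uniform densities:
$$\frac{\|\nu^{(j+2)}\|_1}{(j+2)!}\le\frac{\|\nu_0''\|_1}{j!\,\alpha_1\cdots\alpha_j}=C\binom{j+L/M}j\Big(\frac{2\lambda}{c_v}\Big)^j.$$
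Let $\nu_{[h]}=\sum_{j\le L}\nu^{(j)}(-h)^j/j!$ be the Taylor polynomial of $\nu(\cdot-h)$. If $2\lambda|h|/c_v\le1/8$, the binomial series gives
$$\|\nu_{[h]}\|_1\le1+C|h|^2(8/7)^{1+L/M}\le e^{C'|h|^2}(8/7)^{L/M}.$$
Choose $R=c\min\{\sqrt{L/M},1/\lambda\}$ with $c$ small. Then $R\le\rho_0<1$, and
$$\sup_{|h|\le5R}\|\nu_{[h]}\|_1^M\le e^L.\tag{10}$$

**(3) Adaptive measurements of one point.** Condition on the earlier record and on the algorithm's random numbers. By adding ignored measurements, we may assume that the next measured point $te_1$ receives exactly $M$ of them. Their joint density is
$$p_t(y)=\prod_{j\le M}\nu\big(y_j-q_j(t)\big),$$
where the quadratic $q_j$ depends only on $y_1,\dots,y_{j-1}$. Put $h_j(z)=q_j(t+z)-q_j(t)$. For $|t|\le1$ and complex $|z|\le1$, we have $|h_j(z)|\le5|z|$.

The polynomial
$$z\mapsto\prod_{j\le M}\nu_{[h_j(z)]}\big(y_j-q_j(t)\big)$$
has $\partial_t^Lp_t(y)/L!$ as its coefficient of $z^L$. For $|z|=R$, integrate its absolute value over $y_M$, then over $y_{M-1}$, and so on. By (10), the result is at most $e^L$. Cauchy's formula gives
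$$\|\partial_t^Lp_t\|_1/L!\le(e/R)^L.$$

Take $\beta=1$ and $\rho=R/e^2$, and let $n$ be the least admissible integer with $n\ge L+2$. Expand $p_t$ around $t_*$ to degree $L-1$. The polynomial part integrates to zero against $\mathrm P_+-\mathrm P_0$, a signed measure of total variation norm at most one. Hence
$$\Big\|\int p_t\,(\mathrm P_+-\mathrm P_0)(dt)\Big\|_1\le(e\rho/R)^L=e^{-L}\le\frac1{8N}.$$
The same holds for $\mathrm P_-$.

At most $N$ points are measured. Coupling the records point by point shows that they are within total variation $1/4$. Now (9) gives
$$\mathcal R(N,M)\ge\frac{cR^2}{L^2}\ge\frac c{ML+L^2\lambda^2}.$$
Together with step (1), this proves Theorem 1. ■

### E. Upper bound in Theorem 2

Constants now depend only on $c_v$. Fix $\varepsilon\in(0,1/2]$, and put $\Lambda=\log(kd/\varepsilon)$ and $\Sigma=Exx^{\mathrm T}$.

**(1) Choosing the directions to measure.** Take readings of precision $(d+1/\varepsilon)I$ of $n=\lceil C\Lambda/\varepsilon\rceil$ points. Let $\hat\Sigma$ be their empirical second moment matrix, and put $H=\hat\Sigma+\varepsilon I$. We claim that, with probability at least $1-C\varepsilon$,
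$$\Sigma\preceq CH,\qquad\operatorname{tr}H\le C+d\varepsilon.\tag{11}$$

The matrix Chernoff bound [20] states that an average of $n$ independent positive semidefinite matrices, each with mean $I$ and norm at most $U$, dominates $I/2$ except with probability at most $de^{-n/(8U)}$. Apply it to $xx^{\mathrm T}+\varepsilon I$ conjugated by $(\Sigma+\varepsilon I)^{-1/2}$, with $U=1+1/\varepsilon$. This gives $\Sigma\preceq2\Sigma_n+\varepsilon I$, where $\Sigma_n$ is the empirical matrix of the exact points.

Except with probability $Ce^{-n}$, the $n\times d$ Gaussian matrix $\Xi$ of reading errors satisfies
$$\frac{\|\Xi\|^2}n\le\frac{C(1+d/n)}{d+1/\varepsilon}\le C\varepsilon,\qquad\frac{\|\Xi\|_F^2}n\le C.$$
Since $\Sigma_n\preceq2\hat\Sigma+2\Xi^{\mathrm T}\Xi/n$, claim (11) follows. This stage costs at most $C\Lambda(d/\varepsilon^2+d^2/\varepsilon)$. From now on, fix $H$ satisfying (11).

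**(2) Estimating one clustering.** Fix centers $a=(\theta_i)$, and let
$$g(x)=\max_i\big(2\theta_i\cdot x-|\theta_i|^2\big),$$
so that $F(a)=E|x|^2-Eg(x)$. Let $p_i$ and $\mu_i$ be the masses and means of the cells, and put $w_i=|H^{-1/2}\theta_i|\le\varepsilon^{-1/2}$.

Moving each center to its cell mean lowers the risk by at least $\sum_ip_i|\theta_i-\mu_i|^2$. This sum is therefore at most $\mathcal E(a)$. The matrix $\sum_ip_i\mu_i\mu_i^{\mathrm T}$ has rank at most $k$ and is dominated by $\Sigma\preceq CH$. These two facts give
$$\sum_ip_iw_i^2\le Ck+2\mathcal E(a)/\varepsilon.\tag{12}$$

From a reading $X_m$ of precision $mH$, form
$$g_m=\max_i\big(2\theta_i\cdot X_m-|\theta_i|^2-2bw_i/\sqrt m\big),\qquad b=2\sqrt\Lambda.$$
Write $\theta_i\cdot(X_m-x)=w_i\zeta_i/\sqrt m$, where the $\zeta_i$ are standard normal and independent of $x$. If $x$ lies in cell $j$, then
$$-2w_j(b+|\zeta_j|)\le\sqrt m\,\big(g_m-g(x)\big)\le2\sum_iw_i(\zeta_i-b)_+.$$
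The last sum has second moment at most $k^2\varepsilon^{-1}e^{-b^2/2}\le1$. By (12),
$$E\big(g_m-g(x)\big)^2\le Ck\Lambda\big(1+\mathcal E(a)/\varepsilon\big)/m.\tag{13}$$

Let $m_*$ be the least power of two above $k\Lambda^2/\varepsilon^2$. For $m=1,2,4,\dots,m_*$, average $g_m-g_{m/2}$ over $m_*/m$ new points. Both readings in a difference refer to the same point, and $g_{1/2}=0$. Add these averages.

The sum has mean $Eg_{m_*}$, and there are at most $C\Lambda$ levels. By (13) and $|g|\le3$, it estimates $Eg$ with mean square error at most $C\varepsilon(\varepsilon+\mathcal E(a))$. Its readings cost at most $C\Lambda m_*(1+d\varepsilon)$, and they do not depend on $a$.

**(3) Selection.** Take an $\varepsilon$-net for each center, giving at most $(3/\varepsilon)^{kd}$ clusterings. Repeat step (2) independently $\lceil Ckd\Lambda\rceil$ times and take medians. By the Chebyshev and Hoeffding inequalities, with probability at least $1-\varepsilon$ every net point is estimated to within $C\sqrt{\varepsilon(\varepsilon+\mathcal E(a))}$.

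Some net point has excess risk at most $4\varepsilon$. The net point $\hat a$ with the largest estimate therefore satisfies
$$\mathcal E(\hat a)\le C\varepsilon+C\sqrt{\varepsilon(\varepsilon+\mathcal E(\hat a))}.$$
Hence $\mathcal E(\hat a)\le C\varepsilon$. By Lemma 3, except with probability $C\varepsilon$, the total number of measurements is at most
$$Ck^2\Lambda^4\big(d/\varepsilon^2+d^2/\varepsilon\big).\tag{14}$$

Choose $\varepsilon=C_3\big(k\sqrt{d/N}\log^2N+k^2d^2N^{-1}\log^4N\big)$ with $C_3$ large. If $\varepsilon>1/2$, the bound is trivial because $\mathcal E\le4$. Otherwise $\Lambda\le2\log N$, and (14) is at most $N$. The algorithm stops if its budget runs out, and all exceptional events add at most $C\varepsilon$ to the risk. ■

### F. Lower bound in Theorem 2

For bounded $d$, the bound $c/\sqrt N$ from Part D suffices. Let $d$ be large, and use the reduction of Part C. Put
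$$x=x_0+\eta\,s\,u,\qquad s=\operatorname{sign}(x_0\cdot e_1),\qquad\eta=c_1\min\{1,d/\sqrt N\}.$$
Here $x_0$ is uniform on $\frac r2\mathbb B$, the unknown $u$ is a unit vector orthogonal to $e_1$, and $c_1\le r/2$ is small. Then $Ex=0$. Let $\beta=E|x_0\cdot e_1|$, so that $\beta\ge c/\sqrt d$.

**(1) A good clustering reveals $u$.** Consider two centers whose difference is a multiple of a unit vector $w$. The center nearest to $x$ can be written as $\bar\theta+t\chi w$, where $\chi$ is two-valued with mean zero and variance one. If only one center is used, take $t=0$. Then
$$E|x|^2-F=2tE[\chi\,w\cdot x]-t^2-|\bar\theta|^2\le\big(E[\chi\,w\cdot x]\big)^2.$$

A log-concave density on the line has a unique optimal two-point quantizer [21, Sec. 5.1]. For $w\cdot x_0$, symmetry forces this quantizer to be $\pm\beta$. Comparing it with the best multiple of $\chi$ gives $|E[\chi\,w\cdot x_0]|\le\beta$. Since also $|E\chi s|\le1$,
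$$E|x|^2-F\le(\beta+\eta|w\cdot u|)^2.$$

Now take $w_0=(e_1+u)/\sqrt2$ and $\chi_0=\operatorname{sign}(w_0\cdot x_0)$. Rotational symmetry gives $E\chi_0s=1/2$. Approximating $x$ by the best multiple of $\chi_0w_0$ shows that
$$E|x|^2-F^\star\ge\big(\beta+\eta/\sqrt8\big)^2.$$
Consequently,
$$|w\cdot u|\le\tfrac14\quad\Longrightarrow\quad\mathcal E\ge c\big(\eta/\sqrt d+\eta^2\big).\tag{15}$$

**(2) The measurements do not reveal $u$.** Let $u$ be uniform on its sphere $S^{d-2}$, and let the disturbances be i.i.d. with density $\nu_0$. Condition on all the vectors $x_0$ and on the algorithm's random numbers. These are independent of $u$. Let $p_u(y)$ be the density of the $N$ answers.

The gradient of each penalty with respect to $u$ has norm at most $4\eta$. The score is a sum of martingale differences, so
$$4\int|\nabla_u\sqrt{p_u}|^2\,dy\le16\,\mathcal IN\eta^2.$$
The logarithmic Sobolev inequality on $S^{d-2}$ [22, Sec. 5.7] states that $\operatorname{Ent}(\varphi^2)\le\frac2{d-2}E|\nabla\varphi|^2$. Apply it to $u\mapsto\sqrt{p_u(y)}$ and integrate over $y$. The mutual information $I_N$ between $u$ and the record satisfies
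$$I_N\le CN\eta^2/d\le Cc_1^2d.$$

For a fixed unit vector $w$, we have $Ee^{t|w\cdot u|}\le2e^{t^2/(2(d-1))}$. For the output direction $w$, the Donsker–Varadhan inequality therefore gives
$$E|w\cdot u|\le\sqrt{\frac{2(I_N+\log2)}{d-1}}\le\frac18,$$
provided $c_1$ is small and $d$ is large. Thus $|w\cdot u|\le1/4$ with probability at least $1/2$. By (15), the expected excess risk is at least $c\min\{1,\sqrt{d/N}+d^2/N\}$. ■
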